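# Symmetric PIR on Graphs with Edge Keys: Separating Randomness Placement from Database Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In symmetric private information retrieval (SPIR) on a graph, each message is stored at the two ends of an edge. Meel and Ulukus obtained higher rates with fully-replicated common randomness than with one independent key per edge. However, their edge-key model also demands a stronger form of database privacy. We ask which of the two restrictions causes the loss, and study edge keys under the canonical database privacy condition. As in their work, the user is honest, the servers do not collude, decoding is exact, and the keys may be of any length.

The answer depends on the graph. On the path with $N\ge3$ vertices the capacity remains $\frac1N$, so key placement accounts for the entire loss. On the cycle the capacity is at least $\frac{14}{13N}$, with equality if and only if $N\ge14$. Thus, one additional edge increases the capacity of a long path by a constant factor. On every connected simple graph the capacity is at least half the PIR capacity, and the constant is optimal. On the star we achieve the rate $1/(1+2\sqrt{N-2})$, whereas the previous edge-key rate was $\frac1N$. All converses cover nonlinear schemes.

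## 1 Introduction

Private information retrieval (PIR) [1] lets a user download a message without revealing its index to any server. Its capacity is known for fully-replicated databases [2]. In graph-based replication [3], the servers are vertices and the messages are edges. Here the PIR capacity is $\frac2{N+1}$ for cycles [4], $\frac2N$ for paths [7], and of order $N^{-1/2}$ for stars [5], [6]. Further bounds and schemes appear in [8], [9].

Symmetric PIR (SPIR) [10] also hides the undesired messages from the user, and this requires common randomness at the servers. The fully-replicated case was solved in [11]. Mismatched storage of messages and randomness was studied for MDS codes in [12].

Meel and Ulukus [13] introduced SPIR on graphs in two settings. In the first, each edge carries an independent key. They achieve the rate $\frac1N$ and prove it optimal for paths and regular graphs. In the second, all servers hold the same randomness, and the rate on paths and cycles rises to about $\frac2N$. The settings also differ in what they protect. In the first, every set of undesired messages must stay hidden even if the user is handed the keys of all other edges. In the second, the user is handed nothing. The comparison therefore does not show how much is lost merely by keeping the keys local.

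In this work, we combine the keys of the first setting with the privacy condition of the second. To our knowledge, this combination has not been studied. A server can now protect a message with the key of a *different* edge. We show that this gains nothing on paths, gains a factor of exactly $\frac{14}{13}$ on long cycles, and suffices on every graph to come within a factor of two of PIR.

Our schemes build on the sum scheme of [3] and on its masking by zero-sum keys in [13] (see also [14]). Hiding a query by random linear maps follows [15]. Querying only some low-load servers and packing their messages into sums comes from PIR on stars [5], [6], [9]. The main new steps are the schemes that mask across edges and the converse for cycles.

Section 2 gives the model and Section 3 states the results. Section 4 treats paths and cycles, Section 5 treats general graphs, and Section 6 concludes.

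## 2 System Model

Let $G=(V,E)$ be a connected simple graph with $N\ge3$ vertices. Each edge $e$ carries a message $W_e$, uniform on $\mathbb F_q^L$, and a key $R_e$. The keys are identically distributed on a finite alphabet of any size. All messages and keys are independent, and $X_e=(W_e,R_e)$ is stored exactly at the two ends of $e$. Entropies are in $q$-ary units.

To retrieve $W_k$, the user computes queries $Q_v^{[k]}$ from private randomness $\mathcal Q$, which is independent of $k$ and of the stored data. Server $v$ returns $A_v^{[k]}$, a function of its query and its storage. We require the following.

*User privacy:* The distribution of $Q_v^{[k]}$ does not depend on $k$.

*Reliability:* $H(W_k\mid A_V^{[k]},\mathcal Q)=0$.

*Database privacy:* With $W_{\bar k}=\{W_e:e\ne k\}$,
$$I(W_{\bar k};A_V^{[k]}\mid\mathcal Q)=0.\tag{1}$$

The rate is $L/\sum_vH(A_v^{[k]})$, and its supremum is the *edge-key capacity* $\mathscr C_E(G)$.

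We write $\mathscr C(G)$ for the capacity with edge keys and the stronger condition [13, (7)]. We write $\mathscr C_{FR}(G)$ for the capacity with fully-replicated randomness and (1), and $\mathscr C_{PIR}(G)$ for the PIR capacity. Then
$$\mathscr C(G)\le\mathscr C_E(G)\le\mathscr C_{FR}(G)\le\mathscr C_{PIR}(G).$$
The first gap is due to the privacy condition, and the second to the placement of the keys.

## 3 Main Results

Let $\mathbb P_N$, $\mathbb C_N$ and $\mathbb S_N$ denote the path, cycle and star on $N\geq 3$ vertices.

**Theorem 1.** $\mathscr C_E(\mathbb P_N)=\frac1N$.

**Theorem 2.** $\mathscr C_E(\mathbb C_N)\ge\frac{14}{13N}$, with equality if and only if $N\ge14$.

**Remark 1.** Theorem 1 proves the path converse of [13, Theorem 3] under a weaker hypothesis. Theorem 2 shows that the corresponding statement for regular graphs is false. Closing a long path into a cycle adds one message and one key. This lowers the PIR capacity, yet it saves $N/14$ message lengths of SPIR download.

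**Theorem 3.** For every connected simple graph $G$ with $N\geq 3$,
$$\mathscr C_E(G)\ge\tfrac12\,\mathscr C_{PIR}(G).$$
Equality holds for all paths.

**Remark 2.** In [13, Theorem 4], half the rate of a PIR scheme is achieved, with the stronger privacy, provided that the scheme has the symmetric retrieval property. Such a scheme downloads at least $L/2$ symbols from every server, so the resulting SPIR rate is at most $\frac1N$. Theorem 3 makes no assumption on the PIR scheme, not even linearity.

**Theorem 4.** $\mathscr C_E(\mathbb S_N)\ge 1/(1+2\sqrt{N-2})$.

This rate has the same leading term as the PIR scheme of [6]. Table 1 compares the three SPIR models.

| Graph | $\mathscr C$ [13] | $\mathscr C_E$ (this work) | $\mathscr C_{FR}$ [13] |
|---|---|---|---|
| $\mathbb P_N$ | $1/N$ | $1/N$ | $(2-o(1))/N$ |
| $\mathbb C_N$, $N\ge14$ | $1/N$ | $14/(13N)$ | $(2-o(1))/N$ |
| $\mathbb S_N$ | $\ge1/N$ | $\Theta(N^{-1/2})$ | $\Theta(N^{-1/2})$ |

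*Table 1: SPIR capacities. The upper bounds for stars follow from [5].*

## 4 SPIR on Path and Cyclic Graphs

### 4.1 Achievability Proof

The rate $\frac1N$ on paths follows from [13, Theorem 1]. All our other schemes rest on the following construction.

#### 4.1.1 Templates

A *template* for a server is a list of formal sums of *slots*. Each slot occurs in one sum, belongs to an edge at that server, and is either *plain* or *masked*. Let the keys be uniform on $\mathbb F_q^M$ with $M$ large. A *filling* of the templates of all servers replaces each slot on an edge $e$ by a linear form in $X_e$, subject to two rules.

- **(F1)** The plain slots of one server on $e$ contain distinct symbols of $W_e$, up to sign.
- **(F2)** Every masked slot contains a key symbol. A key symbol that is used occurs either once, or twice with opposite signs at different servers.

Join two sums if they share a key symbol. A component of the resulting graph is *closed* if each of its key symbols occurs twice. A filling *retrieves* $W_k$ if the total of each closed component is zero or a symbol of $W_k$, and every symbol of $W_k$ arises in this way.

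**Lemma 1.** Fix templates with $D$ sums in total. If, for every $k$, some filling retrieves $W_k$, then $\mathscr C_E(G)\ge L/D$.

**Proof.** For each edge, the user independently draws uniform invertible matrices $S_e,T_e$ and a uniform matrix $U_e$. The filling is applied to
$$\tilde W_e=S_eW_e,\qquad \tilde R_e=T_eR_e+U_eW_e .$$
A query lists the coefficients of the server's slots in terms of the stored $W_e,R_e$, and the server returns the sums. For each value of the matrices, the variables $\tilde W_e,\tilde R_e$ are uniform and independent.

*Reliability:* The totals of the closed components give $\tilde W_k$, and hence $W_k$.

*User privacy:* Fix a server and an edge. By (F1), the plain slots become a uniform linearly independent tuple of forms in $W_e$. By (F2), the key parts of the masked slots have disjoint nonempty supports. They therefore become a uniform linearly independent tuple of forms in $R_e$, and $U_e$ makes their message parts uniform. These three objects are independent of each other and across edges. Their distribution depends only on the template.

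*Database privacy:* Fix the matrices and all messages. On a component, the twice-occurring key symbols generate exactly the vectors with total zero. If some key symbol occurs only once, all vectors are generated. The download is thus uniform subject to the totals of the closed components, and these depend only on $W_k$. ∎

#### 4.1.2 Scheme for Cyclic Graphs

Server $g\in[N]$ stores $X_{g-1}$ and $X_g$, where $X_N=X_0$. Choose integers $1\le x<b\le N$ and $0\le p_1,\dots,p_{N-1}\le x$. Put $p_0=p_N=x$ and $c=\sum_{g=1}^{N-1}p_g$, and suppose that
$$p_{g-1}+p_g\ge 2x+1-b+(b-g)^++(b+g-N-1)^+,\qquad g\in[N].\tag{2}$$

We name a sum of server $g$ by its slots on edges $g-1$ and $g$, using P for plain, M for masked and O for absent. Every server has the same template of $c+b+1$ sums: one MO, one OM, $x$ of type PM, $x$ of type MP, and $c+b-1-2x$ of type MM.

Let $L=c+b+x$. By rotation, it suffices to retrieve $W_0$. To *link* two sums on an edge is to fill their masked slots on it with a fresh key symbol and its negative. We form the following components, each with its own symbol $w$ of $W_0$.

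*Tours:* For each $g\in[N-1]$, form $p_g$ tours. A tour has one sum from every server, linked on every edge except $g$. Its two slots on edge $g$ are plain, and contain a fresh symbol of $W_g$ and its negative. Add $w$ to the slot of server 1 on edge 0.

*Arms:* For each $j\in[b]$, form a forward arm on servers $1,\dots,j$ and a backward arm on servers $N,\dots,N+1-j$. Consecutive sums of an arm are linked. The first sum has a slot on edge 0, and the last sum has only one slot.

- If $j>b-x$, each of the two arms is a component by itself. Its starting slot on edge 0 is plain and contains its symbol $w$.
- If $j\le b-x$, the two arms are linked on edge 0, and $w$ is added to one of the two slots.

This gives $c+2x+(b-x)=L$ closed components, each with total $w$.

We check that they fit the templates. Server $g$ ends at most one arm in each direction. That sum has type MO or OM, since arms of length one have $j\le b-x$. The server also supplies
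$$c+(b-g)^++(b+g-N-1)^+$$
sums with two slots. Of these, $p_{g-1}\le x$ have type PM and $p_g\le x$ have type MP. By (2), at most $c+b-1-2x$ remain, and they have type MM.

Fill all unused sums with fresh key symbols and with message symbols that respect (F1). Each of them is a component that is not closed. Lemma 1 now gives
$$N\,\mathscr C_E(\mathbb C_N)\ge\frac{c+b+x}{c+b+1}.\tag{3}$$

Every row of Table 2 satisfies (2) by substitution. The last row gives $\frac{14}{13}$, and all other rows give strictly more.

| $N$ | $(b,x)$ | $(p_1,\dots,p_{N-1})$ | Bound (3) |
|---|---|---|---|
| $3$ | $(3,2)$ | $(2,2)$ | $9/8$ |
| $4,5$ | $(4,3)$ | $(3,\dots,3)$ | $\frac{3N+4}{3N+2}$ |
| $6,\dots,10$ | $(4,3)$ | $(3,2,\dots,2,3)$ | $\frac{2N+7}{2N+5}$ |
| $11,12$ | $(6,5)$ | $(5,4,4,3,\dots,3,4,4,5)$ | $\frac{3N+16}{3N+12}$ |
| $13$ | $(7,6)$ | $(6,5,5,4,4,3,3,4,4,5,5,6)$ | $67/62$ |
| $\ge14$ | $(7,3)$ | $(3,2,2,1,1,0,\dots,0,1,1,2,2,3)$ | $28/26$ |

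*Table 2: Parameters for cyclic graphs.*

#### 4.1.3 Illustrative Example

**Example 1 (Triangle).** Let edges $0,1,2$ have message symbols $\alpha_i,\beta_i,\gamma_i$ and key symbols $r_i,s_i,t_i$, respectively. Each row of Table 3 adds up to one symbol of $W_0$. The rate is $\frac9{24}=\frac38$. This exceeds even the rate $\frac4{11}$ achieved in [13] with fully-replicated randomness.

| | server 1 | server 2 | server 3 |
|---|---|---|---|
| tour | $\alpha_1-r_1+\beta_1$ | $-\beta_1+t_1$ | $-t_1+r_1$ |
| tour | $\alpha_2-r_2+\beta_2$ | $-\beta_2+t_2$ | $-t_2+r_2$ |
| tour | $\alpha_3-r_3+s_1$ | $-s_1+\gamma_1$ | $-\gamma_1+r_3$ |
| tour | $\alpha_4-r_4+s_2$ | $-s_2+\gamma_2$ | $-\gamma_2+r_4$ |
| arm | $\alpha_5+s_3$ | $-s_3$ | |
| arm | $\alpha_6+s_4$ | $-s_4+t_3$ | $-t_3$ |
| arm | | $-t_4$ | $t_4+\alpha_7$ |
| arm | $-s_5$ | $s_5-t_5$ | $t_5+\alpha_8$ |
| linked arms | $\alpha_9-r_5$ | | $r_5$ |

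*Table 3: Answers on $\mathbb C_3$ when $W_0$ is desired.*

### 4.2 Converse Proofs

From now on, all information quantities are conditioned on $\mathcal Q$, and we omit the superscript $[k]$. By user privacy, a quantity that involves only one answer and stored variables has the same value for every $k$.

**Lemma 2.** Let the desired edge $k$ be incident with $u$. Let $J\subseteq E\setminus\{k\}$ contain all other edges at $u$. Then
$$I(X_k;A_{V\setminus u},X_J)\ge L-I(A_u;W_k\mid X_J).$$

**Proof.** By reliability,
$$L=I(W_k;A_u\mid X_J)+I(W_k;A_{V\setminus u}\mid A_u,X_J).$$
The last term is at most $I(X_k;A_{V\setminus u}\mid X_J)$, because $(W_k,A_u)$ is a function of $(X_k,X_J)$. ∎

The next lemma says that a server with a short answer cannot pass much information along the graph without exposing its messages.

**Lemma 3.** Let $A$ be the answer of a server with exactly two edges $e,f$. Define
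$$a=H(A),\qquad z_e=I(A;X_e),\qquad x_e=I(A;W_e\mid X_f),$$
and define $z_f,x_f$ symmetrically. Let $(X_f,B)$ be independent of $X_e$, and put $\phi=I(X_e;A,B)$. Then
$$\phi\le z_e+I(X_f;B),\tag{4}$$
$$\phi\le a-z_f,\tag{5}$$
$$I(W_f;A,B)\ge\phi+x_f+z_f-a,\tag{6}$$
$$I(W_e,W_f;A,B)\ge\phi+x_e+x_f+z_f-a.\tag{7}$$

**Proof.** For (4), we have $\phi=z_e+I(X_e;B\mid A)$ and $I(X_e;B\mid A)\le I(X_e,X_f;B)=I(X_f;B)$.

Next, let $T$ be either a constant or $W_e$. Then
$$\begin{aligned}
H(A\mid X_f,T)&\ge I(X_e;A,B,X_f\mid T)\\
&\ge I(X_e;A,B\mid T)+I(X_e;W_f\mid A,B,T)\\
&=\phi-I(T;A,B)+I(W_f;X_e,A,B)-I(W_f;A,B\mid T)\\
&\ge\phi+x_f-I(T,W_f;A,B).
\end{aligned}$$
The first step uses the independence of $X_e$ and $(X_f,B)$. The third uses that $T$ is a function of $X_e$ and is independent of $W_f$.

For constant $T$, the left side is $a-z_f$. The first line then gives (5), and the last line gives (6). For $T=W_e$, the left side is $a-z_f-x_e$, which gives (7). ∎

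#### 4.2.1 Proof of Theorem 1

Let edge $g$ join servers $g$ and $g+1$, and let $X_0,X_N$ be constants. Put
$$a_g=H(A_g),\qquad z_g=I(A_g;X_g),\qquad x_g=I(A_g;W_g\mid X_{g-1}).$$
Then $x_N=z_N=0$ and $z_1=a_1$. Applying (1) with other desired messages gives $x_1=0$ and $I(A_N;W_{N-1})=0$.

For $2\le g\le N$, let $W_{g-1}$ be desired. Lemma 2 with $u=g-1$ and $J=\{1,\dots,g-2\}$ gives
$$I(X_{g-1};A_{g:N})\ge L-x_{g-1}.$$
Apply (6) at server $g$ with $B=A_{g+1:N}$. Its left side vanishes by (1), so
$$a_g\ge L-x_{g-1}+x_g+z_g .$$
Summing over $g\geq 2$ and adding $a_1=z_1$ yields
$$\sum_{g=1}^Na_g\ge(N-1)L+\sum_{g=1}^{N-1}z_g .$$

Now let $W_{N-1}$ be desired. Lemma 2 with $u=N$ and $J=\emptyset$, followed by repeated use of (4), gives
$$L\le I(X_{N-1};A_{1:N-1})\le\sum_{g=1}^{N-1}z_g .$$
Hence $\sum_ga_g\ge NL$. ∎

#### 4.2.2 Proof of Theorem 2

Let $N\ge14$. Run $2N$ independent copies of the scheme, one for each automorphism of the cycle. This preserves the requirements and the ratio $L/\sum_gH(A_g)$. We may therefore assume that the quantities $a,x,z$ of Lemma 3 are the same for all servers and both edges. Put $\delta=L-a$. We must show that $a\ge13\delta$.

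Let $W_0$ be desired, and let $\mathcal A=A_{1:N-1}$. We bound from both sides the sum of
$$\Lambda=I(W_{1:6};\mathcal A,X_7)\qquad\text{and}\qquad\Lambda'=I(W_{7:N-1};\mathcal A,X_6).$$

*Upper bound:* The variables $(W_{1:6},A_{1:6},X_6)$ are functions of $X_{0:6}$, and $(W_{7:N-1},A_{8:N-1},X_7)$ are functions of $X_{7:N-1}$. The two groups are independent. This is the reason for leaving $A_N$ out of $\mathcal A$. Since $A_7$ is a function of $(X_6,X_7)$,
$$(W_{1:6},A_{1:6})-X_6-X_7-(W_{7:N-1},A_{8:N-1})$$
is a Markov chain given $A_7$. It follows that $W_{1:6}-X_6-X_7-W_{7:N-1}$ is a Markov chain given $\mathcal A$, and that
$$I(X_6;X_7\mid\mathcal A)\le I(X_6;X_7\mid A_7)=a-2z .$$

Every Markov chain $Y_1-Y_2-Y_3-Y_4$ satisfies the standard inequality
$$I(Y_1;Y_3)+I(Y_2;Y_4)\le I(Y_2;Y_3)+I(Y_1;Y_4),$$
which is a rearrangement of $I(Y_2;Y_4\mid Y_1)\le I(Y_2;Y_3\mid Y_1)$. By (1), $W_{1:N-1}$ is independent of $\mathcal A$. Thus $\Lambda=I(W_{1:6};X_7\mid\mathcal A)$, $\Lambda'=I(W_{7:N-1};X_6\mid\mathcal A)$, and $I(W_{1:6};W_{7:N-1}\mid\mathcal A)=0$. Therefore,
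$$\Lambda+\Lambda'\le a-2z.\tag{8}$$

*Lower bound:* For $0\le g\le5$, define
$$F_g=I(X_g;A_{g+1:7},X_7),\qquad F'_g=I(X_{N-g};A_{7:N-g},X_6).$$
Lemma 2 with $u=N$ and $J=\{7,\dots,N-1\}$ gives $F_0\ge L-x$. With $u=1$ and $J=\{1,\dots,6\}$, it gives $F_0'\ge L-x$. By (4),
$$F_g,\;F'_g\ge L-x-gz .$$

At server 1, inequality (5) gives $L-x\le a-z$, that is,
$$x\ge\delta+z.\tag{9}$$
At the same server, (6) gives $I(W_1;\mathcal A,X_7)\ge\delta+z$.

Next, apply (7) at server $g+1$ with $\phi=F_g$, and at server $N-g$ with $\phi=F'_g$. We obtain
$$I(W_g,W_{g+1};\mathcal A,X_7)\ge\delta+x-(g-1)z,\qquad g=2,4,$$
$$I(W_{N-g},W_{N-g-1};\mathcal A,X_6)\ge\delta+x-(g-1)z,\qquad g=1,3,5.$$
None of these uses $A_N$. Finally, $A_7$ alone gives $I(W_6;\mathcal A,X_7)\ge x$ and $I(W_7;\mathcal A,X_6)\ge x$.

Since $N-6\ge8$, the seven bounds just after (9), together with the bound on $W_1$, concern disjoint sets of messages. Mutual information is superadditive over independent messages, so
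$$\Lambda\ge3\delta+3x-3z,\qquad\Lambda'\ge3\delta+4x-6z .$$
Combining these with (8) and (9),
$$a\ge6\delta+7(x-z)\ge13\delta .$$
Hence $14a\ge13L$, and the rate is at most $\frac{14}{13N}$. Together with Table 2, this proves Theorem 2. ∎

## 5 SPIR Schemes from PIR Schemes

We use nothing about the given PIR scheme except the amount it downloads from each server. The next lemma is a form of [5, Theorem 6], and we include its proof.

**Lemma 4.** In a PIR scheme on $G$, let $d_v\ge H(A_v)/L$ for all $v$. If $u_1,\dots,u_t$ are distinct neighbors of $v$, then
$$d_v\ge\sum_{j=1}^t\Big(1-\sum_{i\le j}d_{u_i}\Big).$$

**Proof.** Let $W_j$ be the message on $vu_j$, and let $Z_j$ consist of all messages except $W_1,\dots,W_j$. The chain rule gives $H(A_v)\ge\sum_jI(A_v;W_j\mid Z_j)$. Evaluate the $j$th term with $W_j$ desired. Given $Z_j$, only $v,u_1,\dots,u_j$ have nonconstant answers. Thus
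$$L\le I(A_v;W_j\mid Z_j)+\sum_{i\le j}H(A_{u_i}).\qquad∎$$

### 5.1 Proof of Theorem 3

Fix a PIR scheme, and choose rational numbers $d_v$ larger than, and arbitrarily close to, its normalized downloads. We construct an SPIR scheme with a new message length $L$ and download at most $2L\sum_vd_v$.

Call $u$ *light* if $d_u<\frac12$, and put $\pi_u=2d_u\in(0,1)$. Call all other servers *heavy*. By Lemma 4 with $t=1$, no two light servers are adjacent.

Choose $L$ and sets $V_1,\dots,V_L$, each containing all heavy servers, with the following property. For a uniform $\ell\in[L]$, the events $\{u\in V_\ell\}$ for light $u$ are independent and have probabilities $\pi_u$. This is possible because the $\pi_u$ are rational. For each heavy $v$, fix a neighbor $h(v)$, heavy if possible.

*Templates:* There are three kinds of sums.

1. *Round sums.* For each $\ell$, every non-isolated vertex of $G[V_\ell]$ has one sum, with a masked slot on each of its edges in $G[V_\ell]$.
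2. *Reserve sums.* Whenever a heavy $v$ is isolated in $G[V_\ell]$, server $h(v)$ has a sum consisting of one masked slot on the edge to $v$.
3. *Block sums.* These belong to heavy servers and are defined next.

Fix a heavy $v$. Order its light neighbors $u_1,\dots,u_n$ so that their probabilities satisfy $\pi_1\le\dots\le\pi_n$. A *request* is a pair $(j,\ell)$ with $u_j\notin V_\ell$. Its *type* is $Y=\{j\}\cup\{i:u_i\in V_\ell\}$. For $j\in Y$, the number of requests of type $Y$ with first entry $j$ is
$$\nu(Y,j)=L\,\frac{1-\pi_j}{\pi_j}\prod_{i\in Y}\pi_i\prod_{i\notin Y}(1-\pi_i),$$
which is nonincreasing in $j$.

Let $j_1$ be the smallest element of $Y$, and let $j_2$ be the second smallest if there is one. We group the requests of type $Y$ into *blocks*, each with a *helper*.

- Each request with first entry $j_1$ is a block by itself. Its helper is $u_{j_2}$, or $h(v)$ if $|Y|=1$.
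- The other requests are split into $\nu(Y,j_2)$ blocks, with distinct first entries within each block. Their helper is $u_{j_1}$.

Each block gives one sum of server $v$. It has a plain slot on $vu_j$ for every request $(j,\ell)$ in the block, and a masked slot on the edge to the helper.

*Filling:* For each $\ell$, link the round sums along all edges of $G[V_\ell]$. Put $W_{vu_j}(\ell)$ in the plain slot of request $(j,\ell)$. Put a fresh key symbol in every other masked slot. Given the desired edge $k$, make the following change for each $\ell$.

If $k$ lies in $G[V_\ell]$, add $W_k(\ell)$ to one of its two slots in round $\ell$.

Otherwise, $k=vu_j$ for a heavy $v$, and $(j,\ell)$ is a request of $v$. Its block sum is $W_k(\ell)+\sum_w\psi_w$, where $\psi_w$ is the content of a slot on $vw$. There are two cases.

- Suppose $v$ is not isolated in $G[V_\ell]$. Then every such $w$ lies in $V_\ell$. For $|Y|\ge2$, this follows from the definition of the type. For $|Y|=1$, server $v$ must have a heavy neighbor, so $h(v)$ is heavy. Subtract each $\psi_w$ from the round-$\ell$ slot of $w$ on $vw$. The block sum and the round sums in the component of $v$ now form a closed component with total $W_k(\ell)$.
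- Suppose $v$ is isolated in $G[V_\ell]$. Then the block sum is $W_k(\ell)+\kappa$, where $\kappa$ is a key symbol of the edge to $h(v)$. Replace the content of the corresponding reserve sum by $-\kappa$.

Different values of $\ell$ use different blocks, so (F1) and (F2) hold. The remaining components of round sums have total zero. Unused block sums and reserve sums are not closed. The filling therefore retrieves $W_k$, and Lemma 1 applies.

*Download:* A light server $u$ has $\pi_uL=2d_uL$ round sums. We charge each reserve sum to the heavy server that caused it. A heavy server $v$ is then charged exactly $L$ round and reserve sums.

The number of its blocks equals the number of requests whose first entry is one of the two smallest elements of their type. This number is $L\sum_j(1-\pi_j)\theta_j$, where $\theta_j$ is the probability that at most one of $u_1,\dots,u_{j-1}$ lies in $V_\ell$. It remains to show that
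$$1+\sum_{j=1}^n(1-\pi_j)\theta_j\le2d_v.\tag{10}$$

For $n=0$, this holds because $v$ is heavy. Let $n\ge1$. The sum $\sum_j\pi_j\theta_j$ is the expected number of $u_j$ that are among the first two light neighbors in $V_\ell$, so it is at most 2.

Put $\Pi_j=\pi_1+\dots+\pi_j$, and let $t\ge1$ be the largest index with $\Pi_t\le2$. Let $\lambda=1/\pi_{t+1}-1$ if $t<n$, and $\lambda=0$ if $t=n$. In the first case $(t+1)\pi_{t+1}\geq\Pi_{t+1}>2$, so in both cases $0\le\lambda\le\frac{t-1}2$. Also, $1-(1+\lambda)\pi_j$ is nonnegative for $j\le t$ and nonpositive for $j>t$. Therefore,
$$\begin{aligned}
1+\sum_j(1-\pi_j)\theta_j&\le1+2\lambda+\sum_j\big(1-(1+\lambda)\pi_j\big)\theta_j\\
&\le1+t-\Pi_t+\lambda(2-\Pi_t)\\
&\le2t-\tfrac{t+1}2\,\Pi_t\\
&\le\sum_{j=1}^t(2-\Pi_j)\;\le\;2d_v .
\end{aligned}$$
The last line uses $\Pi_j\le j\Pi_t/t$ and Lemma 4. This proves (10), and hence the inequality of Theorem 3. Equality for paths follows from Theorem 1 and $\mathscr C_{PIR}(\mathbb P_N)=\frac2N$ [7]. ∎

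### 5.2 Proof of Theorem 4

The templates and fillings above are valid for any independent set of light servers and any rational probabilities in $(0,1)$. On the star, declare the center and one leaf heavy. Give each of the other $n=N-2$ leaves the probability $\pi$.

The heavy leaf lies in every $V_\ell$, so it can be the helper of every block. All requests of type $Y$ can then be packed into $\nu(Y,j_1)$ blocks. The total number of blocks is
$$L\sum_{j=1}^n(1-\pi)^j\le L\Big(\frac1\pi-1\Big).$$
There are $L(2+n\pi)$ round sums and no reserve sums. The normalized download is thus at most $1+n\pi+1/\pi$. Letting $\pi$ tend to $1/\sqrt n$ completes the proof. ∎

## 6 Conclusion

We separated the cost of edge-local keys from the cost of the stronger database privacy that has accompanied them. Under canonical privacy, edge keys lose at most a factor of two against PIR on any connected simple graph. Paths attain this factor, and cycles with at least 14 vertices have capacity exactly $\frac{14}{13N}$.

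We did not minimize the key length or the upload. The exact capacities of cycles with $N\le13$ and of stars with $N\ge4$ remain open. It would also be interesting to know which graphs besides paths attain equality in Theorem 3.
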